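# Activized Learning with Bounded Parametric Noise: O-Minimality Suffices, Finite Pseudo-Dimension Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract**

A universal activizer turns every passive learning algorithm into an active one with asymptotically smaller label complexity on every nontrivial distribution. Yang and Hanneke (2013) constructed one for VC classes under uniform classification noise, and asked which larger noise models admit one. We prove that one exists for every VC class whenever the noise rate is bounded away from $1/2$ and belongs to a known family definable in an o-minimal structure, or to a countable union of such families. This covers noise rates computed by decision trees and by ReLU or sigmoid networks, with no assumption of continuity or identifiability, and with an arbitrary marginal distribution. We then prove that finite pseudo-dimension of the noise model is not enough. There is such a model, arbitrarily close to uniform noise, under which halfplanes have no universal activizer.

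## 1. Introduction

An active learner chooses which examples to have labeled, and a basic question is whether this freedom always helps. Activized learning (Hanneke, 2009; 2012) asks the question in a strong form. It seeks one reduction that takes any passive algorithm and matches its accuracy with a vanishing fraction of its labels. Such a reduction is called a *universal activizer*. Building on Balcan, Hanneke and Vaughan (2010), Hanneke constructed one for every VC class in the absence of noise, and showed that none need exist under general noise.

Noise is an obstacle because it can carry information. The probability of a wrong label in one region may reveal the target in another, and a passive algorithm may exploit this. Yang and Hanneke (2013) overcame the obstacle when the noise rate is a single unknown number. They infer the target's labels on most of a large sample, add artificial noise at each rate in a grid, and select among the resulting classifiers by a tournament. They closed by asking whether more general noise models also admit universal activizers. Later work has determined the optimal distribution-dependent rates of noiseless active learning (Hanneke, Karbasi, Moran and Velegkas, 2024) and has shown improvements in the worst case under agnostic noise (Hanneke, 2025). These results compare optimal rates, and do not give a reduction that improves each passive algorithm on each distribution.

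The natural guess is that any finite-dimensional family of noise rates, bounded away from $1/2$, will do. We show that the truth of this guess depends on what "finite-dimensional" means. It is true in the geometric sense of definability in an o-minimal structure, a condition met by the standard feedforward architectures (Kratsios et al., 2026). It is false in the sense of VC theory. In learning theory, o-minimality is usually invoked to bound a pseudo-dimension. Here that bound provably does not suffice.

Section 2 gives definitions and an overview. Section 3 establishes a local regularity property of definable models. Section 4 turns this property into three subroutines, and Section 5 combines them into a universal activizer. Section 6 proves the impossibility result.

## 2. Notation and Definitions

Let $\mathcal D_{XY}$ be a distribution on $\mathcal X\times\{-1,+1\}$ with marginal $P$ and regression function $f^*(x)=\mathbb P(Y=+1\mid X=x)$. Write $\nu$ for the Bayes error, $\mathcal E(h)=\mathrm{er}(h)-\nu$ for the excess error, and $\|\cdot\|$ for the $L_2(P)$ norm. The space $\mathcal X$ is standard Borel. Function classes are indexed by standard Borel spaces with jointly measurable evaluation, so the events below are universally measurable.

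A passive algorithm $\mathcal A_p$ maps a sample $\mathcal Z_m$ of $m$ i.i.d. examples to a classifier. An active algorithm sees an infinite i.i.d. unlabeled sequence, may use random coins, and requests at most $n$ labels, one at a time. We split the unlabeled sequence in advance into disjoint subsequences, one for each use. An algorithm of either kind *achieves label complexity* $\Lambda$ if its expected error is at most $\varepsilon$ whenever its sample size or budget is at least $\Lambda(\varepsilon,\mathcal D_{XY})$. A distribution is *nontrivial* for $\Lambda_p$ if $\Lambda_p(\nu+\varepsilon,\mathcal D_{XY})$ is finite for all $\varepsilon>0$ and grows faster than every power of $\log(1/\varepsilon)$.

A *model* is a class $\mathcal F$ of functions $\mathcal X\to[0,1]$. Its *pseudo-dimension* is the VC dimension of the sets $\{(x,t):f(x)>t\}$, $f\in\mathcal F$.

**Definition 1.** For a concept class $\mathbb C$, let $\mathrm{Bounded}(\mathbb C,\mathcal F)$ be the set of distributions for which $f^*\in\mathcal F$, the Bayes classifier belongs to $\mathbb C$, and $|2f^*-1|\ge\beta$ almost everywhere for some $\beta>0$.

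The learner knows neither $\beta$ nor $P$. A class $\mathcal N$ of noise rates gives the model $\mathcal F(\mathbb C,\mathcal N)$ of all functions $\frac12+h(\frac12-\eta)$ with $h\in\mathbb C$ and $\eta\in\mathcal N$. Uniform noise is the case where $\mathcal N$ consists of constants.

**Definition 2** (Hanneke, 2009; 2012). A meta-algorithm $\mathcal A_a$ is a *universal activizer* under a set of distributions if the following holds for every $\mathcal A_p$ and every $\Lambda_p$ that it achieves. The active algorithm $\mathcal A_a(\mathcal A_p,\cdot)$ achieves some $\Lambda_a$ such that each nontrivial distribution in the set has a constant $c\ge1$ with
$$\Lambda_a(\nu+c\varepsilon,\mathcal D_{XY})=o\big(\Lambda_p(\nu+\varepsilon,\mathcal D_{XY})\big).$$

An expansion of $(\mathbb R,<,+,\cdot)$ is *o-minimal* if each subset of $\mathbb R$ definable in it is a finite union of points and intervals. The expansion $\mathbb R_{\exp}$ by the exponential function is o-minimal (Wilkie, 1996). Any function computed by a fixed finite number of arithmetic operations, exponentials, logarithms and comparisons is definable in $\mathbb R_{\exp}$.

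**Definition 3.** A *definable model* has the form
$$\mathcal F=\big\{x\mapsto\Phi\big(\theta,\xi(x),b_1(x),\dots,b_r(x)\big):\ \theta\in\mathbb R^k,\ b_i\in\mathbb C_i\big\}.$$
Here $\xi$ is a fixed Borel map into a Euclidean space, $\mathbb C_1,\dots,\mathbb C_r$ are arbitrary VC classes, and $\Phi$ is a $[0,1]$-valued function definable in some o-minimal expansion of the real field.

Taking $\mathbb C_1=\mathbb C$ allows any VC class of targets, with a noise rate that depends definably on the features and on the true label. The other $b_i$ allow the noise to change across unknown regions, which need not be definable.

### 2.1. Summary of Results

Theorem 1 gives a universal activizer under $\mathrm{Bounded}(\mathbb C,\mathcal F)$ whenever $\mathcal F$ is a countable union of definable models. The constant $c$ can be any number greater than one.

The grid of noise rates used by Yang and Hanneke does not extend directly. A discontinuous or non-identifiable model may contain polynomially many functions that fit the data equally well and differ in narrow spikes. The tournament can compare fewer than $n$ candidates, so it cannot try them all. We show that unlabeled data alone produce, with positive probability, a subclass of $\mathcal F$ that approximates $f^*$ and has no such spikes outside a small set. A vote among many random subclasses then estimates $f^*$ pointwise on most of a large sample. We request the remaining labels. The candidates that survive are few enough to try.

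Theorem 2 gives a class $\mathcal N$ of finite pseudo-dimension under which halfplanes have no universal activizer. The noise spells out the target through spikes whose height is one of about $\log n$ possible sizes. A passive learner decodes it by least squares. An active learner could save a factor of $\log n$ if it knew the height, but searching all the heights costs exactly this factor.

## 3. Local Regularity of Definable Models

**Definition 4.** A subclass $G\subseteq\mathcal F$ is a *$\delta$-patch* for $(P,f^*)$ if $\inf_{g\in G}\|g-f^*\|=0$ and there are a constant $C$ and a set $A$ with $P(A)\ge1-\delta$ such that, for all $g\in G$ and $x\in A$,
$$|g(x)-f^*(x)|\le C\|g-f^*\|,\qquad\text{and}\qquad g(x)=f^*(x)\ \text{ if } f^*(x)\in\{0,1\}.$$
A *patch sampler* for $\mathcal F$ uses coins and finitely many unlabeled examples to output a subclass of $\mathcal F$. For every $P$, every $f^*\in\mathcal F$ and every $\delta>0$, its output must be a $\delta$-patch with positive probability.

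We first treat the binary components. The next lemma is a randomized relative of the finite bracketing theorem of Adams and Nobel (2012). Its use of a maximal tuple size follows the shattering argument of Hanneke (2012).

**Lemma 1.** *Let $\mathbb C$ be a VC class, $h^*\in\mathbb C$ and $\delta>0$. For some $\ell$, with positive probability over $S\sim P^\ell$ and uniform $y\in\{-1,+1\}^\ell$, the class $V=\{h\in\mathbb C:h(S)=y\}$ satisfies*
$$\inf_{h\in V}P(h\ne h^*)=0,\qquad P\big(x:\exists h\in V,\ h(x)\ne h^*(x)\big)\le\delta.$$

*Proof.* Call a tuple $S$ *fragile* if there are $h_1,h_2,\ldots\in\mathbb C$ with $P(h_i\neq h^*)\le2^{-i}$, each disagreeing with $h^*$ at every point of $S$. The empty tuple is fragile. Let $p_k$ be the probability that a random $k$-tuple is fragile.

By the Borel–Cantelli lemma, a point drawn independently of $S$ almost surely lies in only finitely many of the sets $\{h_i\ne h^*\}$. So in a sample of size $N$, each fragile $k$-subset is almost surely the exact set of errors of some $h\in\mathbb C$. If $d$ is the VC dimension, Sauer's lemma gives $p_k\binom Nk\le(N+1)^d$ for all $N$. Hence $p_k=0$ for $k>d$.

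Take the largest $k$ with $p_k>0$. For almost every fragile $k$-tuple $S$, the tuple $(S,x)$ fails to be fragile for almost every $x$. Fix such an $S$. Let $V_j$ consist of the classifiers that disagree with $h^*$ throughout $S$ and agree with it on the first $j$ points of a fresh sequence.

Almost surely, each $V_j$ contains all but finitely many $h_i$. Also $\sup_{h\in V_j}P(h\ne h^*)\to0$ almost surely, by the uniform law of large numbers. If $(S,x)$ is not fragile, then for large $j$ every member of $V_j$ agrees with $h^*$ at $x$. So the sets $\{x:\exists h\in V_j,\ h(x)\ne h^*(x)\}$ decrease to a null set.

For some $j$, both conclusions therefore hold for $V_j$ with positive probability. The signs $y$ match those defining $V_j$ with probability $2^{-k-j}$. ∎

For the real parameters, we work in the o-minimal structure $(\mathbb R,<,+,\cdot,\Phi)$. In the rest of this section, "definable" means definable in this structure without parameters, so there are countably many definable sets. We use three standard facts (van den Dries, 1998, Chapters 3–5 and 7).

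- **(O1)** Each fiber of a definable set has a boundary with empty interior. Each member of a definable family of functions on $\mathbb R^q$ is $C^1$ on a dense open set.
- **(O2)** If $B\subseteq\mathbb R^a\times\mathbb R^q$ is definable and every fiber $B_s$ has empty interior, then $B$ is covered by finitely many graphs $u_i=\psi(s,u_1,\dots,u_{i-1})$ with $\psi$ definable.
- **(O3)** The fibers of a definable set form a VC class.

The next proof adapts the model-theoretic notion of a generic point to a probability measure.

**Lemma 2.** *Let $\Phi:\mathbb R^k\times\mathbb R^p\to[0,1]$ be as above, let $\mu$ be a probability measure on $\mathbb R^p$, and let $\theta^*\in\mathbb R^k$. Put $\Delta_\theta(z)=|\Phi(\theta,z)-\Phi(\theta^*,z)|$. For some $\ell$, there is a set of tuples $s\in(\mathbb R^p)^\ell$ of positive $\mu^\ell$-measure, each of which has a $\kappa>0$ with the following property.*

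*For every $\delta>0$ there are a definable set $W$ with $\theta^*\in W_s$, a set $D$ with $\mu(D)\ge1-\delta$, and a constant $C$ such that, for all $\theta\in W_s$:*

*(a) $\Delta_\theta(z)=0$ whenever $z\in D$ and $\Phi(\theta^*,z)\in\{0,1\}$;*

*(b) $\mu\big(z:C\Delta_\theta(z)\ge\sup_D\Delta_\theta\big)\ge\kappa$.*

*Proof.* Let $q$ be the least integer for which there are $\ell$, a definable map $\Psi:(\mathbb R^p)^\ell\times\mathbb R^q\to\mathbb R^k$ and a point $u^*\in\mathbb R^q$ such that
$$\Sigma=\{s:\Psi(s,u^*)=\theta^*\}$$
has positive measure. The identity map shows that $q\le k$.

*Step 1: $u^*$ is generic.* Let $E\subseteq(\mathbb R^p)^{\ell+j}\times\mathbb R^q$ be definable. We claim that $u^*\notin\partial E_{s,\mathbf z}$ for almost every $(s,\mathbf z)\in\Sigma\times(\mathbb R^p)^j$.

Otherwise (O1) and (O2) give $i$ and $\psi$ with $u_i^*=\psi(s,\mathbf z,u_1^*,\dots,u_{i-1}^*)$ on a subset of $\Sigma\times(\mathbb R^p)^j$ of positive measure. Substituting $\psi$ for $u_i$ in $\Psi$ then contradicts the minimality of $q$.

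There are countably many $E$. So for almost every $s\in\Sigma$ and almost every $\mathbf z$, any definable property of $(s,\mathbf z,u)$ that holds at $u^*$ holds in a neighborhood of $u^*$. Fix such an $s$ and put $\varphi_z(u)=\Phi(\Psi(s,u),z)$.

*Step 2: a local expansion.* By Step 1 and (O1), for almost every $z$ the function $\varphi_z$ is $C^1$ near $u^*$. By Step 1 it is also constant near $u^*$ if $\varphi_z(u^*)\in\{0,1\}$.

Let $H$ be the smallest linear subspace containing $\nabla\varphi_z(u^*)$ for almost every $z$, and let $k'=\dim H$. With positive probability, the gradients at $k'$ random points form a basis of $H$. Choose such points $z_1,\dots,z_{k'}$ outside the null set of Step 1, and set $T=(\varphi_{z_1},\dots,\varphi_{z_{k'}})$.

For almost every $z$, the Jacobian of $(T,\varphi_z)$ has rank $k'$ at $u^*$. By Step 1 it has rank $k'$ near $u^*$. Complete $T$ to a $C^1$ coordinate system at $u^*$. The derivatives of $\varphi_z$ in the added coordinates vanish near $u^*$, so locally $\varphi_z$ is a $C^1$ function of $T$. With $t(u)=T(u)-T(u^*)$, this gives
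$$\varphi_z(u)-\varphi_z(u^*)=\langle a_z,t(u)\rangle+o(|t(u)|)\qquad(u\to u^*).\tag{1}$$
By the choice of $H$, no proper subspace of $\mathbb R^{k'}$ contains almost every $a_z$.

*Step 3: a lower bound.* There are $\kappa>0$ and a neighborhood $U_0$ of $u^*$ such that
$$\mu\big(z:|\varphi_z(u)-\varphi_z(u^*)|\ge\kappa|t(u)|\big)\ge\kappa\qquad(u\in U_0).\tag{2}$$
If not, choose $u_j\to u^*$ violating (2) with $\kappa=1/j$. Then $t(u_j)\ne0$, and along a subsequence $t(u_j)/|t(u_j)|$ tends to a unit vector $w$. The ratios $|\varphi_z(u_j)-\varphi_z(u^*)|/|t(u_j)|$ tend to zero in probability. By (1) they also tend to $|\langle a_z,w\rangle|$ almost everywhere. So almost every $a_z$ is orthogonal to $w$, a contradiction.

*Step 4.* Take rational boxes $U_j\subseteq U_0$ shrinking to $u^*$. Let $D_j$ be the set of $z$ such that $|\varphi_z(u)-\varphi_z(u^*)|\le j|t(u)|$ on $U_j$, and such that $\varphi_z$ is constant on $U_j$ if $\varphi_z(u^*)\in\{0,1\}$. Step 2 gives $\mu(D_j)\to1$. For large $j$, take $W_s=\Psi(s,U_j)$, $D=D_j$ and $C=j/\kappa$. Part (a) is immediate, and part (b) follows from (2). ∎

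**Lemma 3.** *Every definable model has finite pseudo-dimension and a patch sampler.*

*Proof.* On $N$ pairs $(x_i,t_i)$, the functions $b=(b_1,\dots,b_r)$ take polynomially many patterns. For each of these, (O3) allows polynomially many patterns of $\mathbb 1[f(x_i)>t_i]$. So the pseudo-dimension is finite.

The sampler makes each of the following countable choices from a distribution with full support. It chooses $\ell$, draws $\ell$ unlabeled points, and appends $r$ random signs to each feature vector $\xi(x)$ to form a tuple $s$. It chooses a definable set $W$ of the matching dimension. For each $i$, it chooses a length, draws a randomly labeled tuple of that length, and forms the class $V_i\subseteq\mathbb C_i$ consistent with it. The output is
$$G=\{\Phi(\theta,\xi(\cdot),b(\cdot)):\theta\in W_s,\ b_i\in V_i\}.$$

Let $f^*$ have parameters $(\theta^*,b^*)$, and let $\mu$ be the law of $z(X)=(\xi(X),b^*(X))$. With positive probability, the appended signs are correct, $s$ and $W$ satisfy Lemma 2 with tolerance $\delta/2$, and each $V_i$ satisfies Lemma 1 with tolerance $\min(\delta,\kappa)/(2r)$.

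In that case, keeping $\theta=\theta^*$ and letting $b\to b^*$ shows that $\inf_G\|g-f^*\|=0$. Let $A_0$ be the set on which every member of each $V_i$ agrees with $b_i^*$. Then $P(A_0)\ge1-\min(\delta,\kappa)/2$. If $g\in G$ has parameter $\theta$, then $|g(x)-f^*(x)|=\Delta_\theta(z(x))$ on $A_0$. Part (b) of Lemma 2 therefore gives
$$\|g-f^*\|\ge\sqrt{\kappa/2}\;C^{-1}\sup_D\Delta_\theta.$$
Together with part (a), this makes $G$ a $\delta$-patch with $A=A_0\cap\{x:z(x)\in D\}$. ∎

## 4. An Active Meta-algorithm

In this section $\mathcal F$ is any model with a patch sampler and pseudo-dimension at most $d$, where $d\ge1$, and $f^*\in\mathcal F$. Set
$$\alpha=\frac1{100d},\qquad\rho=n^{-1/2+\alpha},\qquad t=n^{-1/2+2\alpha},\qquad\tau=n^{-\alpha}.$$

We use three standard bounds. The first two follow from Theorems 11.4 and 9.1 of Györfi et al. (2002). Each holds with probability at least $1-e^{-y}$ on a sample of size $N\ge2$, with a constant $c_d$ depending only on $d$.

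- **(U1)** A function $\hat f\in\mathcal F$ minimizing the mean squared error against $\mathbb 1[Y=+1]$, up to $1/N$, satisfies $\|\hat f-f^*\|^2\le c_d(\log N+y)/N$.
- **(U2)** For a fixed $[0,1]$-valued $f$, the empirical and true values of $\|g-f\|^2$ differ by at most $c_d\sqrt{(\log N+y)/N}$ for all $g\in\mathcal F$.
- **(U3)** A $[0,1]$-valued class of pseudo-dimension $d$ contains an $\epsilon$-cover of itself of size at most $e(d+1)(2e/\epsilon)^d$, in $L_1$ of any probability measure (Haussler, 1995).

**Estimating the Label Probabilities.** Given a nonempty $V\subseteq\mathcal F$, let $l(x)$ and $u(x)$ be the infimum and supremum of $g(x)$ over $g\in V$. We say that $V$ *answers* $l(x)$ at $x$ if
$$l(x)=u(x)\in\{0,1\}\qquad\text{or}\qquad\tau\le l(x)\le u(x)\le\min\{l(x)+t,\,1-\tau\}.$$
Otherwise $V$ *abstains*. Call a value $w$ *accurate* at $x$ if either $w=f^*(x)\in\{0,1\}$, or both $w$ and $f^*(x)$ lie in $[\tau,1-\tau]$ and differ by at most $t$. The accurate values at $x$ form an interval.

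> **Subroutine 1.**
> 1. Request $\lfloor n/4\rfloor$ labels and compute $\hat f$ as in (U1).
> 2. Draw $G_1,\dots,G_n$ from the patch sampler. Let $V_i$ be the set of $g\in G_i$ within $2\rho$ of $\hat f$ in the empirical $L_2$ norm on $n^3$ fresh unlabeled points.
> 3. For each $j=1,\dots,\lfloor\alpha\log_2n\rfloor$, take a fresh block of $m_j=\lfloor2^jn/(100j^2)\rfloor$ unlabeled points and do the following.
>    - Keep those $V_i$ that are nonempty and abstain on at most $3\cdot2^{-j}m_j$ points of the block. If none is kept, discard the block.
>    - Request the label of each point at which more than a quarter of the kept classes abstain.
>    - At every other point, record the lower median of the kept classes' answers.

Block $j$ costs at most $12\cdot2^{-j}m_j$ labels. So the subroutine always uses at most $n/2$.

**Lemma 4.** *Fix $j$. For all large $n$, with probability at least $1-3e^{-n^\alpha}$, block $j$ is not discarded and all its recorded values are accurate.*

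*Proof.* Apply (U1) and (U2) with $y=n^\alpha$. Except with probability $2e^{-n^\alpha}$, we have $\|\hat f-f^*\|\le\rho$, and the squared distances in Step 2 are correct to within $\rho^2$. Then for every $i$,
$$\{g\in G_i:\|g-f^*\|\le\rho/2\}\subseteq V_i\subseteq\{g\in G_i:\|g-f^*\|\le4\rho\}.\tag{3}$$

Call $G_i$ *valid* if $\inf_{G_i}\|g-f^*\|=0$. In that case (3) makes $f^*$ an almost-everywhere limit of members of $V_i$. So $l\le f^*\le u$ almost everywhere, and almost surely all answers of $V_i$ on the block are accurate.

Let $\delta=2^{-j}$. There are $C$ and $p>0$ such that each $G_i$ is a $\delta$-patch with constant $C$ with probability at least $p$. Once $8C\rho\le t$, (3) shows that the corresponding $V_i$ answers at every $x\in A$ with $f^*(x)\notin(0,2\tau)\cup(1-2\tau,1)$. For large $n$, it thus abstains on a set of measure at most $2\delta$. By Hoeffding's inequality, at least $pn/2$ classes are kept, except with probability $e^{-\Omega(n)}$.

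An invalid $G_i$ can be kept only if $0<\inf_{G_i}\|g-f^*\|\le4\rho$. The law of $G_i$ does not depend on $n$, so the probability of this event tends to zero. Hence at most $pn/16$ invalid classes are kept, except with probability $e^{-\Omega(n)}$.

At a point whose label is not requested, at most a quarter of the kept classes abstain and at most an eighth are invalid. A strict majority of the answers is therefore accurate, and so is their median. ∎

**Re-noising the Sample.** Let $I$ index the unlabeled points of a block, and let $w_i$ be the value recorded at $X_i$. Put $K_i=\{w_i\}$ if $w_i\in\{0,1\}$, and $K_i=[w_i-t,w_i+t]\cap[\tau,1-\tau]$ otherwise.

> **Subroutine 2.**
> 1. For each $f\in\mathcal F$, project each coordinate of $(f(X_i))_{i\in I}$ onto $K_i$.
> 2. Choose a smallest subset of the projected vectors that covers them all to within $tn^{-6\alpha}/4$ in mean absolute difference.
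> 3. For each vector $(p_i)$ in the cover, make $\lceil n^{1/10}\rceil$ copies of the block. In each copy, keep the requested labels, and independently label each $X_i$, $i\in I$, positive with probability $p_i$.

The projections are monotone, so they do not increase the pseudo-dimension. Each $K_i$ has length at most $2t$. After rescaling, (U3) bounds the size of the cover by $O(n^{6\alpha d})=O(n^{0.06})$. For large $n$, all blocks together thus produce at most $n^{1/5}$ samples.

**Lemma 5.** *Let $\bar{\mathcal E}$ be the conditional expected excess error of $\mathcal A_p$ on block $j$ with all its real labels, given everything observed by Subroutine 1. Let $n$ be large, and suppose the recorded values are accurate. Then, except with conditional probability $\exp(-n^{1/20}/(4e))$, some sample $R$ produced from this block has*
$$\mathcal E(\mathcal A_p(R))\le(1+n^{-1/40})\,\bar{\mathcal E}.$$

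*Proof.* The set $I$ was chosen without looking at any label in the block. So the conditional law $Q^*$ of the missing labels is a product of Bernoulli laws with parameters $f^*(X_i)$.

Accuracy gives $f^*(X_i)\in K_i$. Since $m_j\le n^{1+\alpha}$, some vector in the cover satisfies
$$\sum_{i\in I}(p_i-f^*(X_i))^2\le2t\cdot m_j\cdot\frac{tn^{-6\alpha}}4\le\frac\tau2.$$
Let $Q$ be the law of the labels generated from this vector. At each $i$, either $p_i=f^*(X_i)\in\{0,1\}$ or $p_i(1-p_i)\ge\tau/2$. Therefore
$$\mathbb E_Q\Big[\Big(\frac{dQ^*}{dQ}\Big)^2\Big]=\prod_{i:\,0<p_i<1}\Big(1+\frac{(p_i-f^*(X_i))^2}{p_i(1-p_i)}\Big)\le e.$$

Let $B$ be the set of labelings that satisfy the conclusion. Markov's inequality gives $Q^*(B)\ge n^{-1/40}/2$. The Cauchy–Schwarz inequality then gives $Q(B)\ge Q^*(B)^2/e\ge n^{-1/20}/(4e)$. We draw $\lceil n^{1/10}\rceil$ independent labelings from $Q$, and the bound follows. ∎

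**Selecting a Classifier.** The last subroutine is the tournament of Yang and Hanneke (2013). Its analysis extends to bounded noise.

> **Subroutine 3.** Run a knockout tournament among at most $n^{1/5}$ classifiers. In each match, request the labels of $\lfloor\sqrt n\rfloor$ fresh points on which the two classifiers disagree, and advance the one with fewer mistakes. If there is a tie, or there are no such points, advance either.

**Lemma 6.** *Suppose $|2f^*-1|\ge\beta>0$ almost everywhere. Except with probability $e^{-\Omega(n^{1/4})}$, the winner's excess error is at most $1+o(1)$ times the least excess error of an entrant. These bounds are uniform over the entrants.*

*Proof.* We have $P(h\ne h')\le(\mathcal E(h)+\mathcal E(h'))/\beta$. Let $\gamma=n^{-1/8}$, and suppose $\mathcal E(h)>(1+\gamma)\mathcal E(h')$. Then
$$\mathbb E[h'(X)Y\mid h(X)\ne h'(X)]=\frac{\mathcal E(h)-\mathcal E(h')}{P(h\ne h')}\ge\frac{\beta\gamma}3.$$
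By Hoeffding's inequality, $h$ advances with probability at most $\exp(-\lfloor\sqrt n\rfloor\beta^2\gamma^2/18)$. Take a union bound over the matches. The total loss over all rounds is a factor $(1+\gamma)^{O(\log n)}=1+o(1)$. ∎

## 5. Main Result: A Universal Activizer for Definable Noise

> **Meta-Algorithm 1.** Run Subroutine 1, and then Subroutine 2 on each remaining block. Apply $\mathcal A_p$ to every resulting sample, and return the winner of Subroutine 3 among these classifiers. If there are no classifiers, or too many, or the budget runs out, return an arbitrary classifier.

For large $n$, this requests at most $n/2+n^{7/10}\le n$ labels.

**Theorem 1.** *Let $\mathcal F$ be a countable union of definable models, or more generally of models that have finite pseudo-dimension and a patch sampler. There is a meta-algorithm $\mathcal A_a$ with the following property. For every $\mathcal A_p$ and every distribution in $\mathrm{Bounded}(\mathbb C,\mathcal F)$, there are $a>0$ and $\phi(n)=\omega(n)$ such that*
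$$\mathbb E\,\mathcal E(\mathcal A_a(\mathcal A_p,n))\le(1+o(1))\,\mathbb E\,\mathcal E(\mathcal A_p(\mathcal Z_{\phi(n)}))+O(e^{-n^a}).\tag{4}$$
*In particular, $\mathcal A_a$ is a universal activizer under $\mathrm{Bounded}(\mathbb C,\mathcal F)$, and any $c>1$ works in Definition 2.*

*Proof.* By Lemma 3, it suffices to prove the general statement. First consider a single model, and let $\hat h$ be the output of Meta-Algorithm 1.

In Lemma 5, $\mathbb E\bar{\mathcal E}=\mathbb E\,\mathcal E(\mathcal A_p(\mathcal Z_{m_j}))$. So Lemmas 4, 5 and 6 give, for each fixed $j$, an $n_j$ such that
$$\mathbb E\,\mathcal E(\hat h)\le(1+o(1))\,\mathbb E\,\mathcal E(\mathcal A_p(\mathcal Z_{m_j}))+e^{-n^{\alpha/2}}\qquad(n\ge n_j).$$
The $o(1)$ term does not depend on $j$. Let $j(n)\to\infty$ slowly enough that $n\ge n_{j(n)}$ for all large $n$, and put $\phi(n)=m_{j(n)}$. Since $2^j/j^2\to\infty$, this proves (4).

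For a union of models $\mathcal F_1,\mathcal F_2,\dots$, run Meta-Algorithm 1 for each $\mathcal F_i$ with $i\le n^{1/5}$, using budget $\lfloor n/(4i^2)\rfloor$. Then apply Subroutine 3 to the outputs. A fixed model containing $f^*$ receives a constant fraction of the budget. So (4) still holds, with a smaller $a$.

Finally, fix $c>1$ and a nontrivial distribution. By (4), the expected excess error is at most $c\varepsilon$ once three conditions hold: $n$ exceeds a constant, $n$ exceeds a constant multiple of $\log^{1/a}(1/\varepsilon)$, and $\phi(n)\ge\Lambda_p(\nu+\varepsilon,\mathcal D_{XY})$. By nontriviality and $\phi(n)=\omega(n)$, all three hold for every $n$ beyond a threshold that is $o(\Lambda_p(\nu+\varepsilon,\mathcal D_{XY}))$. ∎

The structure $\mathbb R_{\exp}$ has only countably many formulas, so the form of the noise need not be known.

**Corollary 1.** *Let $\mathbb C$ be any VC class on $\mathbb R^p$. One meta-algorithm is a universal activizer for all distributions with Bayes classifier $h^*\in\mathbb C$ whose noise rate is bounded away from $1/2$ and is a function of $(x,h^*(x))$ definable in $\mathbb R_{\exp}$ with arbitrary real parameters.*

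**Remark.** The noise must be bounded away from $1/2$ for the theorem to hold, as the following example in the spirit of Hanneke (2012) shows. Let $P$ be uniform on $[0,1]$, and let $f_\theta(x)=(1+x-\theta)/2$ with $\theta\in[1/4,3/4]$. Thresholding at $1/2$ minus the average label gives expected excess error at most $1/(2m)$.

Now put $\Delta=1/(3\sqrt n)$. Any $n$ requests have Kullback–Leibler divergence at most $1/3$ between $\theta$ and $\theta+\Delta$. The two excess errors of any classifier sum to at least $\Delta^2/4$. So the two probabilities of excess error at least $\Delta^2/8$ sum to at least $1/2$. Averaging over $\theta$ and applying Fatou's lemma, every active algorithm has expected excess error $\Omega(1/n)$ infinitely often for some $\theta$.

## 6. Finite Pseudo-Dimension Does Not Suffice

We first construct a code that adaptive queries cannot read more cheaply than random ones, up to a constant factor. The search problem underneath is a version of the most biased coin problem with unknown bias (Jamieson, Haas and Recht, 2016). To pass from a random signal to a fixed code, we use doubly exponential concentration, as in the wiretap argument of Goldfeld, Cuff and Permuter (2016).

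**A Code That Resists Adaptive Queries.** For integers $L$ and $1\le R\le2^L$, put
$$N=2^{10L},\qquad M=2^{20L},\qquad\sigma=2^{-8L},\qquad n=\Big\lfloor\frac{RL}{300\sigma}\Big\rfloor\le2^{10L}.$$
Consider $RN$ coins, divided into $R$ cells of size $N$. Under a function $g$, each flip of coin $x$ gives an independent sign with mean $g(x)$.

**Lemma 7.** *For all $L$ above an absolute constant, there are codewords $g_1,\dots,g_M$ with the following properties. Each is supported in one cell and takes values in $\{0,\pm2^{-j}\}$ for a single integer $j\in(L,2L]$. Moreover:*

*(i) no eight codewords have eight coins in their common support;*

*(ii) $\sum_{x:g_{i'}(x)=0}g_i(x)^2\ge\sigma N/2$ whenever $i\ne i'$;*

*(iii) if $i$ is uniform, any adaptive strategy that makes $n$ flips under $g_i$ and outputs a list of at most $n+1$ indices includes $i$ with probability at most $1/4$.*

*Proof.* Draw the codewords independently. For each one, choose a cell $a$ and a scale $j$ uniformly, and set $u=2^{-j}$ and $w=\sigma4^j\le2^{-4L}$. Give each coin in the cell the values $u$ and $-u$ with probability $w/2$ each, and zero otherwise. Note that $wu^2=\sigma$.

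Property (i) fails with probability at most $M^8(RN)^8\,2^{-256L}\le2^{-8L}$. Since $wN\ge2^{4L}$, a Chernoff bound and a union bound give (ii) with probability $1-o(1)$.

For (iii), it suffices to consider deterministic strategies. A transcript is a sequence $\mathbf z=(x_s,Z_s)_{s\le n}$ of coins and outcomes. Its likelihood ratio against fair coins is $\Gamma_g(\mathbf z)=\prod_s(1+g(x_s)Z_s)$. For a random codeword $g$, define
$$\psi(\mathbf z)=\mathbb E_g\big[\Gamma_g\mathbb 1\{\Gamma_g\le2^L\}\big].$$
There are at most $(2RN)^n\le2^{12L\cdot2^{10L}}$ transcripts. For each one, Hoeffding's inequality shows that the average of $\Gamma_{g_i}\mathbb 1\{\Gamma_{g_i}\le2^L\}$ over $i$ is at least $\psi-1/16$, except with probability $\exp(-2^{18L}/128)$. So we can fix a code satisfying (i), (ii) and all these inequalities.

Write $\mathbb E_0$ for expectation under fair coins. For any strategy,
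$$\mathbb P(i\notin\text{list})\ge\mathbb E_0\Big[\frac1M\sum_{i\notin\text{list}}\Gamma_{g_i}\mathbb 1\{\Gamma_{g_i}\le2^L\}\Big]\ge\mathbb E_0\psi-\frac1{16}-\frac{(n+1)2^L}M.$$
It remains to show that $\mathbb E_0\psi\ge7/8$.

*Step 1: the cost of searching all scales.* Let $T_x$ be the largest absolute value reached by the running sum of the flips of coin $x$. Doob's inequality gives $\sum_x\mathbb E_0T_x^2\le4n$. For a pair $(a,j)$, define
$$W=w\cdot\#\{x\in a:T_x\ge2^j\},\qquad U=\sigma\sum_{x\in a}T_x^2.$$
We have $\sum_j4^j\mathbb 1\{T_x\ge2^j\}\le\frac43T_x^2$. Averaging over $(a,j)$ as well as the flips therefore gives
$$\mathbb E_0W\le\frac{16\sigma n}{3RL}\le\frac6{300},\qquad\mathbb E_0U\le\frac{4\sigma n}R\le\frac{4L}{300}.\tag{5}$$

*Step 2: stopped likelihood ratios.* Fix $(a,j)$. For $x\in a$, let $\lambda_x^\pm$ be the product of $1\pm uZ$ over the flips of $x$, stopped when the running sum first reaches $2^j$ in absolute value. Let $S_x$ be the stopped sum, so that $\lambda_x^\pm\le e^{\pm uS_x}\le e$. Put $\lambda_x^0=1$ and
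$$\tilde\Gamma_g=\prod_{x\in a}\lambda_x^{\operatorname{sign}g(x)},\qquad q_x=1-w+\frac w2(\lambda_x^++\lambda_x^-),\qquad Q=\prod_{x\in a}q_x=\mathbb E_g\tilde\Gamma_g.$$
Each flip multiplies $Q$ by $1+cZ$, where $c$ is determined before the flip and $|c|\le2wu$. Thus $\mathbb E_0Q=1$ and $\mathbb E_0Q^2\le\exp(4nw\sigma)=1+o(1)$. It follows that $\mathbb E_0|Q-1|=o(1)$, uniformly over strategies and pairs $(a,j)$.

*Step 3: a bound for each transcript.* Let $\pi$ be the law of $g$ given $(a,j)$, reweighted by $\tilde\Gamma_g/Q$. Under $\pi$ the coordinates are independent, and $\pi(g(x)=\pm u)=w\lambda_x^\pm/(2q_x)$. We have $\Gamma_g=\tilde\Gamma_g$ unless $g(x)\ne0$ for some $x$ with $T_x\ge2^j$. That event has $\pi$-probability at most $3W$.

Next, $\lambda_x^\pm=\zeta\exp(\pm S_x\operatorname{artanh}u)$ for some $\zeta\le1$, and $|uS_x|\le1$. Hence
$$\lambda_x^+\ln\lambda_x^++\lambda_x^-\ln\lambda_x^-\le uS_x(\lambda_x^+-\lambda_x^-)\le3u^2T_x^2.$$
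Summing over $x$ gives $\mathbb E_\pi\ln\tilde\Gamma_g\le2U$. The negative part of $\ln\tilde\Gamma_g$ has $\pi$-mean at most $1/(eQ)$, because $y\ln(1/y)\le1/e$. Markov's inequality now gives
$$Q\,\pi(\tilde\Gamma_g>2^L)\le\frac{3QU+1}L.$$

Let $\psi_{a,j}\ge0$ be the version of $\psi$ conditioned on $(a,j)$. These bounds show that
$$\psi_{a,j}\ge Q\,(1-3W-3U/L)_+-1/L\ge1-3W-3U/L-|Q-1|-1/L.$$
By (5) and Step 2, $\mathbb E_0\psi\ge9/10-o(1)$, as required. ∎

**The Distributions.** Fix a large $L_1$ and set $L_{k+1}=100L_k$. Define $N_k,M_k,\sigma_k,n_k$ as above, with $R_k=N_1\cdots N_{k-1}\le2^{L_k}$. Let $\Omega$ be the segment $\{0\}\times[1,2)$ in the plane. The level-$k$ coins are its $R_kN_k$ equal subintervals, and the level-$k$ cells are the coins of level $k-1$. Lemma 7 gives codewords $g^k_1,\dots,g^k_{M_k}$, which we regard as functions on $\Omega$.

Consider the tree whose nodes at depth $k$ are the sequences in $[M_1]\times\dots\times[M_k]$. It has at most $2^{21L_k}$ such nodes. For a node or an infinite branch $v$, define
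$$\eta_v(\omega)=\frac14+\frac1{16}\sum_{k\le|v|}\big(g^k_{v_k}(\omega)+v_kM_k^{-2}\big)\qquad(\omega\in\Omega),$$
and set $\eta_v=1/4$ off $\Omega$. Let $\mathcal N$ consist of the functions $\eta_b$ for infinite branches $b$.

For $v$ at depth $k$, let $B_v(\omega)$ be the closed interval centered at $\eta_v(\omega)$ with radius $\rho_k=2^{-L_{k+1}}/16$. These intervals are nested along branches, and $\eta_b(\omega)\in B_v(\omega)$ if $b$ passes through $v$. Distinct values of level-$k$ codewords differ by at least $2^{-2L_k}$, while the offsets $v_kM_k^{-2}$ are at most $2^{-20L_k}$. So for distinct siblings $v,v'$ at depth $k$,
$$|\eta_v-\eta_{v'}|\ge2^{-40L_k}/16\quad\text{throughout }\Omega.\tag{6}$$
In particular, their intervals are disjoint.

For the targets, we embed in the plane a tree of the kind used by Balcan, Hanneke and Vaughan (2010). Choose nondegenerate intervals $[a_v,c_v]\subset(0,1)$, with children inside their parent and siblings disjoint. Put $x_v=(a_v+c_v,\,a_vc_v)$. For a branch $b$, pick $s_b$ in all of its intervals. Let $h_b$ be the halfplane that is positive where $s_b^2-s_bx^{(1)}+x^{(2)}\le0$. Then $h_b(x_v)=+1$ exactly when $v$ lies on $b$, and $h_b=-1$ on $\Omega$.

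The marginal $P$ spreads mass $1/2$ uniformly over $\Omega$. It gives each $x_v$ at depth $k\ge1$ the mass
$$p_k=\frac{2^{-k-1}}{M_1\cdots M_k}\ge2^{-22L_k}.$$
Let $\mathcal D_b$ have marginal $P$, target $h_b$ and noise rate $\eta_b$.

**Lemma 8.** *The pseudo-dimension of $\mathcal N$ is at most an absolute constant.*

*Proof.* Suppose $D$ pairs $(\omega_i,t_i)$ are shattered. All the $\omega_i$ must lie in $\Omega$.

We first bound the number $\Pi$ of vectors $(\operatorname{sign}g(\omega_i))_{i\le D}$, as $g$ ranges over the codewords of all levels. There are fewer than $D$ levels at which two of the points share a cell but not a coin. By Lemma 7(i), each such level contributes at most $7\binom D8+(2D+1)^7$ vectors. At any other level, each vector is zero or is plus or minus the indicator of a cell. Any two cells are nested or disjoint, so these levels contribute at most $4D+1$ vectors in total. Thus $\Pi=O(D^9)$.

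Fix $2^D$ branches witnessing the shattering. Raising the thresholds slightly, assume that none of them has $\eta_b(\omega_i)=t_i$. Let $I(v)=\{i:t_i\in B_v(\omega_i)\}$, which is the whole index set at the root. These sets decrease along branches and are disjoint for siblings. So they take at most $2D$ nonempty values. The nodes sharing one nonempty value form a path, which we call a *run*.

On a witnessing branch $b$, let $v$ be the last node with $I(v)\ne\emptyset$, and let $v'$ be the next node. For $i\notin I(v)$, the sign of $\eta_b(\omega_i)-t_i$ is determined by the run containing $v$. For $i\in I(v)$, it equals the sign of $\eta_{v'}(\omega_i)-t_i$. There are two cases.

- If $v$ ends its run, then the run determines $v$. The function $\eta_{v'}-\eta_v$ is constant on each of the three sign classes of one codeword. This leaves at most $\Pi(D+1)^3$ patterns.
- Otherwise $v$ has a child $v''\ne v'$ in the run. Then $t_i\in B_{v''}(\omega_i)$ for $i\in I(v)$, so the required sign is that of $\eta_{v'}(\omega_i)-\eta_{v''}(\omega_i)$. This is one of at most $2^9$ functions of the signs of two codewords, which leaves at most $2^9\Pi^2$ patterns.

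Hence $2^D\le2D\big(\Pi(D+1)^3+2^9\Pi^2\big)$, and $D$ is bounded. ∎

**Theorem 2.** *Let $\mathbb C$ be the class of halfplanes in $\mathbb R^2$, and let $\gamma>0$. There is a class $\mathcal N$ of noise rates with values in $[1/4-\gamma,1/4+\gamma]$, pseudo-dimension at most an absolute constant, and sup-norm $\epsilon$-covering numbers at most $\epsilon^{-21}$ for $\epsilon\le1$, such that no universal activizer exists under $\mathrm{Bounded}(\mathbb C,\mathcal F(\mathbb C,\mathcal N))$.*

*Specifically, there are a marginal $P$ and a passive algorithm achieving some $\Lambda_p$ with the following property. For every $\Lambda_a$ achieved by any active algorithm, some nontrivial distribution in this set, with marginal $P$, satisfies*
$$\limsup_{\varepsilon\to0}\frac{\Lambda_a(\nu+c\varepsilon,\mathcal D_{XY})}{\Lambda_p(\nu+\varepsilon,\mathcal D_{XY})}\ge2^{-29}\qquad\text{for every }c\ge1.$$

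*Proof.* Take the construction above, with $L_1$ large enough that $\rho_0\le\gamma$. Lemma 8 bounds the pseudo-dimension. If $\rho_k\le\epsilon<\rho_{k-1}$, the functions $\eta_v$ at depth $k$ form an $\epsilon$-cover of size at most $2^{21L_k}\le\epsilon^{-21}$. For $\epsilon\ge\rho_0$, the constant $1/4$ is a cover.

*The passive algorithm.* Let $m_k=2^{20}R_kL_k/\sigma_k\le2^{10L_k}$. Given $m\ge m_1$ examples, take the largest $k$ with $m_k\le m$ and use the first $m_k$ examples. Choose the depth-$k$ node $\hat v$ whose function $\eta_{\hat v}$ has least squared error against $\mathbb 1[Y=+1]$ on the examples in $\Omega$. Return the halfplane of some branch through $\hat v$.

Let $v$ be the true node at depth $k$. Replacing $\eta_b$ by $\eta_v$ changes the law of these examples by at most $m_k\rho_k\le2^{-90L_k}$ in total variation, so we analyze the algorithm under $\eta_v$. For any other node $v'$ at depth $k$, the difference $\Delta=\eta_{v'}-\eta_v$ satisfies
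$$\|\Delta\|^2\ge2^{-12}\sigma_k/R_k.$$
For siblings, this follows from Lemma 7(ii), because $|\Delta|\ge|g^k_{v_k}|/32$ wherever $g^k_{v'_k}=0$. If the nodes first differ at a depth $l<k$, it follows from (6), which gives $|\Delta|\ge2^{-40L_l}/32$ throughout $\Omega$.

Let $\chi$ be the loss of $v'$ minus the loss of $v$ on one example. Hoeffding's lemma gives
$$\mathbb E[e^{-\chi}\mid X]\le e^{-\Delta(X)^2/2}\le1-\Delta(X)^2/4.$$
So $v'$ is selected with probability at most $\exp(-m_k\|\Delta\|^2/4)\le e^{-64L_k}$. There are at most $2^{21L_k}$ choices of $v'$. If $\hat v=v$, the excess error is at most $2\sum_{l>k}p_l\le2^{-100L_k}$. The expected excess error is therefore at most $\varepsilon_k=2^{-60L_k}$.

Define $\Lambda_p(\nu+\varepsilon,\mathcal D_b)=m_k$ for the least $k$ with $\varepsilon_k\le\varepsilon$, and let $\Lambda_p$ be infinite in all other cases. The algorithm achieves $\Lambda_p$. Since $m_k\ge\varepsilon_k^{-2/15}\ge\varepsilon^{-2/15}$, every $\mathcal D_b$ is nontrivial.

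*The lower bound.* Fix an active algorithm, and draw the coordinates of $b$ independently and uniformly. Condition on all of them except $b_k$, and let $v$ be the node of $b$ at depth $k-1$. We turn the algorithm with budget $n_k$ into a strategy for Lemma 7(iii), with unknown index $b_k$. Generate the unlabeled sequence from $P$, and answer each new request as follows.

- At $\omega\in\Omega$, flip the level-$k$ coin containing $\omega$ to obtain $Z$. Answer $+1$ with probability $\eta_v(\omega)+Z/16$.
- At a node of depth less than $k$, answer from the true label distribution, which is known.
- At a node $v'$ of depth at least $k$, answer $+1$ with probability $1/4$, and add $v'_k$ to the list.

When the algorithm returns $\hat h$, also add to the list the least $i$ with $\hat h(x_{(v,i)})=+1$, if there is one.

On $\Omega$, the simulated and true label probabilities differ by at most $2^{-20L_k}$. At the nodes, they are equal until $b_k$ enters the list. So the real and simulated runs can be coupled such that, except with probability $2^{-10L_k}$, either they coincide or $b_k$ is listed. If they coincide and $\hat h$ agrees with $h_b$ at all nodes of depth $k$, then again $b_k$ is listed.

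By Lemma 7(iii), the real output thus disagrees with $h_b$ at some depth-$k$ node with probability at least $2/3$, on average over $b$. By Fatou's lemma for upper limits, there is a fixed $b$ for which this probability is at least $1/2$ for infinitely many $k$. For those $k$, the expected excess error at budget $n_k$ is at least $p_k/4$. This exceeds $c\varepsilon_k$ once $k$ is large. Therefore
$$\Lambda_a(\nu+c\varepsilon_k,\mathcal D_b)>n_k\ge2^{-29}m_k=2^{-29}\Lambda_p(\nu+\varepsilon_k,\mathcal D_b)$$
for infinitely many $k$. ∎

## 7. Conclusions

Under noise bounded away from $1/2$, universal activizers exist for all VC classes and all countable unions of definable models. They can fail to exist for a noise model that has finite pseudo-dimension and polynomial covering numbers, and that lies arbitrarily close to uniform noise. So neither of these standard measures of complexity guarantees that active learning improves on every passive algorithm. What our activizer uses in addition is local regularity around the true regression function, which o-minimality supplies.

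Three questions remain. We have not shown that patch samplers are necessary, so an exact characterization of the admissible noise models is still open. Theorem 1 gives no rate for the growth of $\phi(n)/n$. Finally, our meta-algorithm is not computationally efficient.
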